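# Invariant Feature Selection Without Exhaustive Search: Tight Running Times for Sparse IRM

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Invariant Risk Minimization (IRM) can identify $k$ invariant features among $d$ from a number of samples logarithmic in $d$. For general environment shifts, however, known guarantees rely on searching about $d^k$ supports. We determine how much search is needed in linear models, with no restriction on the causal graph among the features or on the type of intervention.

First, randomized forward selection attains the error bound of exhaustive search after examining $O(\Lambda/\tau)^k$ supports. Here $\Lambda$ is a scale parameter, at most the top covariance eigenvalue, and $\tau$ is the invariant signal strength. When these and the conditioning are constant, the time is $2^{O(k)}$ times the size of the data. Second, if $r$ covariance eigenvalues are arbitrarily large in each of $E$ environments, time $(k+rE)^{O(k+rE)}\mathrm{poly}(d)$ suffices, still with logarithmically many samples.

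Both exponents are optimal up to constant factors under the randomized Exponential Time Hypothesis (ETH). Under Gap-ETH, with constant conditioning, signal and heterogeneity, polynomial time is possible exactly when $k=O(\log d)$.

## 1 INTRODUCTION

A predictor fitted to pooled data uses any feature that lowers its training loss, including features whose relation to the label will later change. Invariant Causal Prediction (ICP) (Peters et al., 2016) and IRM (Arjovsky et al., 2019) instead look for features on which the best predictor is the same in every training environment. When only a few features have this property, a sparsity constraint makes the search statistically feasible in high dimension (Zhou et al., 2022; Fan et al., 2024).

Du and Banerjee (2025) ask whether the search can also be made fast. In their model, $k$ invariant features generate the label, and the label generates many spurious features. They introduce scale parameters for the spurious features and show that enumerating supports succeeds with $\mathrm{poly}(k)\log d$ samples. They then propose iterative hard thresholding (IHT) in place of enumeration. Its stated error bound has an additive term with no explicit decay in the sample size. For general linear models, Gu et al. (2025) prove that finding an invariant set is NP-hard.

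NP-hardness leaves two questions open in the sparse regime $k\ll d$. Must the exponent of $d$ grow with $k$? If not, which properties of the features determine the cost? We answer both.

**Scale Replaces Dimension.** The number of supports that must be examined does not depend on $d$ (Theorem 1). It depends on a scale parameter that generalizes the one of Du and Banerjee. This parameter is constant under the eigenvalue conditions commonly used to analyze exhaustive search. To our knowledge, this is the first algorithm that is fixed-parameter tractable in the sparsity under the minimal identification condition of Fan et al. (2024).

**Pervasive Factors.** The scale can be as large as $d$ when many features share a common cause. A second algorithm handles $r$ such factors of any strength, and minimizes the sparse IRM objective globally to any additive accuracy (Theorem 2).

**Matching Lower Bounds.** Neither exponent can be improved by more than a constant factor, even with unlimited data (Theorem 3). In particular, the *product* of the numbers of factors and environments must appear in the exponent.

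## 2 RELATED WORK

**Invariant Feature Selection.** ICP, the estimator of Fan et al. (2024), and the $L_0$ estimator of Du and Banerjee (2025) enumerate supports. Zhang et al. (2026) use mixed-integer programs, which certify optimality by branch and bound. Feng et al. (2026) give a proximal method that reaches the global optimum under additional conditions. Pre-screening (Peters et al., 2016; Rojas-Carulla et al., 2018; Patel, 2026) is valid when the screen retains every invariant feature, which can fail (Remark 2). Polynomial-time methods are known for additive interventions (Rothenhäusler et al., 2019; Wang et al., 2024), and when small subsets expose the spurious features (Gu et al., 2025).

**Computational Limits.** The NP-hard instances of Gu et al. (2025) have a heterogeneity margin that vanishes polynomially with the dimension. Zhou et al. (2026) derive a computational barrier for invariant subspaces from a sparse-recovery assumption. Our lower bounds give the running time as a function of sparsity, scale, factors and environments.

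**Algorithmic Tools.** Sampling by residual energy appears in adaptive sampling (Deshpande et al., 2006) and in list algorithms for constrained clustering (Bhattacharya et al., 2018). Elad and Yavneh (2009) randomize matching pursuit. The number of large eigenvalues is a complexity parameter in Arora et al. (2010) and, for sparse regression, in Kelner et al. (2023). Our second algorithm uses random separation (Cai et al., 2006). It is also related to subset selection in block-structured designs (Del Pia et al., 2020) and to correlation-graph search for sparse PCA (Iakovidis and Pensia, 2026). Lemma 4(ii) is a robust version of the sparse isolation argument of Calabro et al. (2008).

## 3 PROBLEM SETTING

### 3.1 IRM SETTING

We observe $n$ independent samples of $(x,y)\in\mathbb R^d\times\mathbb R$ in each environment $e=1,\dots,E$. The index $e=0$ denotes the uniform mixture of the environments, and hats denote empirical quantities. Norms are Euclidean or spectral. The letters $c,C$ denote positive constants that may change between uses.

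Let $\Sigma^e=\mathbb E^e[xx^\top]$ and $\mathcal R^e(v)=\mathbb E^e(y-v^\top x)^2$. Let $\mathrm{Sp}(S)$ be the set of vectors supported on $S$. Write $\beta^e_S$ for the minimizer of $\mathcal R^e$ over $\mathrm{Sp}(S)$, and $\mathcal R^e(S)$ for the minimum. The loss-difference objective of Zhou et al. (2022) and Du and Banerjee (2025), divided by $E$, is

$$
\mathcal L(S)=\mathcal R^0(S)+\rho\,\mathcal J(S),\qquad
\mathcal J(S)=\mathcal R^0(S)-\frac1E\sum_{e\ge1}\mathcal R^e(S)=\frac1E\sum_{e\ge1}\|\beta^0_S-\beta^e_S\|^2_{\Sigma^e},\tag{1}
$$

with $\rho\ge1$. A set $S$ is *invariant* if $\mathcal J(S)=0$. Sparse IRM minimizes $\hat{\mathcal L}(S)$ over $|S|\le k$.

### 3.2 DATA GENERATION

**Assumption 1.** There is a vector $\beta^*$ with support $S^*$, $|S^*|\le k$, such that in every environment:

1. $y=\beta^{*\top}x+\epsilon$, where $\epsilon$ is centered and independent of $x_{S^*}$.
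2. $\mathbb E^ey^2\le1$ and $\mathbb E^ex_j^2\le1$ for all $j$.
3. The eigenvalues of $\Sigma^e_{UU}$ lie in $[\lambda,\mu]$, with $\lambda>0$, whenever $|U|\le2k$.
4. Every linear combination of $x$ and $y$ has sub-Gaussian norm at most a fixed constant times its $L_2$ norm.

One can always take $\mu=2k$. Features outside $S^*$ may depend on $y$, on $x_{S^*}$ and on each other, through mechanisms that differ between environments.

### 3.3 SELECTING INVARIANT FEATURES

Let $b=\mathbb E^0[x\epsilon]$. This vector vanishes on $S^*$, and its nonzero entries mark the features that bias least squares.

**Assumption 2 (Heterogeneity).** For some $h>0$, we have $\mathcal J(S)\ge h\|b_S\|^2$ for all $|S|\le k$.

Such an $h$ exists exactly when no invariant set of size at most $k$ contains a biasing feature. This is the identification condition of Fan et al. (2024), restricted to sparse sets.

**Definition 1.** The model has

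- *scale* $\Lambda\ge1$ if $\|\mathbb E^0[x(y-v^\top x)]\|^2\le\Lambda\,\mathcal R^0(v)$ for all $v\in\mathrm{Sp}(S^*)$;
- *signal* $\tau\in(0,1]$ if $(\beta_j^*)^2\ge\tau/k$ for all $j\in S^*$;
- $r\ge1$ *factors above* $B\ge1$ if each $\Sigma^e$, $e\ge1$, has at most $r$ eigenvalues greater than $B$.

**Remark 1.** By Cauchy–Schwarz, any $\Lambda\ge\max(1,\|\Sigma^0\|)$ is a valid scale. In the model of Du and Banerjee, the spurious features are

$$x_s=y\,\zeta_s+\alpha^e\odot\epsilon_s,\tag{2}$$

and the other features outside $S^*$ are independent noise. There it suffices that $\Lambda\ge\|\Sigma^0_{S^*S^*}\|+\|\zeta_s\|^2$, and $\|\zeta_s\|$ is their scale parameter. Zhou et al. (2022) take $\zeta_s=\mathbf 1$, so the scale grows with $d$. With independent noise coordinates, their model has one factor above $k$, namely the label. □

## 4 THE RUNNING TIME OF SPARSE IRM

### 4.1 THEORETICAL RESULTS

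Running times count arithmetic operations. The algorithms appear in Section 4.3.

**Theorem 1 (Scale replaces dimension).** *Let Assumptions 1 and 2 hold with scale $\Lambda$, and let $\rho\ge24/(\lambda h)$. Fix $\tau\in(0,1]$ and suppose*

$$n\ge \frac{C\mu}{\lambda^2\tau}\,k\log\frac{dE}{\delta}.$$

*Run Algorithm 1 with $K=\lceil768\Lambda/(\lambda^2\tau)\rceil$ and $M=\lceil(3K)^k\log(3/\delta)\rceil$. It takes time $O(Mk\,nE(d+k^2))$. With probability at least $1-\delta$, its output satisfies*

$$\|\hat\beta-\beta^*\|^2\le\frac{C\rho}{\lambda}\cdot\frac{k\log(dE/\delta)}{n}+\rho\tau.\tag{3}$$

*If the model has signal $\tau$, then on the same event $S^*$ is among the examined supports, and (3) holds without the term $\rho\tau$.*

The number of runs $M$ does not depend on $d$, $E$ or $h$. With signal $\tau$, thresholding $|\hat\beta_j|$ at $\frac12\sqrt{\tau/k}$ returns exactly $S^*$ once also $n\ge C\rho k^2\log(dE/\delta)/(\lambda\tau)$.

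**Remark 2.** Ordinary screening cannot replace Algorithm 1. Before normalization, let $x_1,x_2$ have unit variance and covariance $-1/2$, and let $y=x_1+2x_2+\epsilon$ with $\mathrm{Var}(\epsilon)=1$. Let $x_3=y+x_1+\epsilon'$, where $\epsilon'$ is independent noise of variance $1/2$ in one environment and $3/2$ in the other. The invariant feature $x_1$ is uncorrelated with $y$. It is also absent from the pooled regression, which is $x_2+x_3/2$. □

**Remark 3.** The statement that $S^*$ is examined does not use Assumption 2, so it also accelerates ICP. Under signal $\tau$, apply any level-$\alpha$ invariance test to the examined supports and intersect those accepted. By a union bound, the result lies in $S^*$ with probability at least $1-\alpha-\delta$. No sample splitting is needed. □

The next result needs no bound on the scale.

**Theorem 2 (Pervasive factors).** *Let Assumption 1 hold with $r$ factors above $B$. Fix $\xi\in(0,1]$, and put $p=k+rE$ and $\Pi=pB\rho/(\lambda\xi)$. If $n\ge\Pi^C\log(d/\delta)$, Algorithm 2 takes time $\Pi^{Cp}\,\mathrm{poly}(n,d)$. With probability at least $1-\delta$, it returns a set $\hat S$ of size at most $k$ with*

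$$\hat{\mathcal L}(\hat S)\le\min_{|S|\le k}\hat{\mathcal L}(S)+\xi .$$

*If also Assumption 2 holds and $\rho\ge24/(\lambda h)$, then $\|\hat\beta^0_{\hat S}-\beta^*\|^2\le C\xi/\lambda$.*

Suppose that $B$, $1/\lambda$, $1/h$ and $1/\tau$ are polynomial in $p$. Then thresholding recovers $S^*$ from $\mathrm{poly}(p)\log d$ samples in time $p^{O(p)}\mathrm{poly}(d)$.

For the lower bounds, say that an algorithm *solves* a class of models if, given the population second moments, it returns $\hat\beta$ with $\|\hat\beta-\beta^*\|\le c_*\|\beta^*\|$ with probability at least $2/3$. The output need not be sparse. Our instances are Gaussian, so the bounds also apply to algorithms that receive samples.

Each class below has an exponent $\kappa$. A *regime* is a sequence of parameter values, computable in time $\mathrm{poly}(\kappa)$, along which $\kappa$ increases to infinity and at most doubles at each step. Appendix D states the complexity hypotheses.

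**Theorem 3 (Lower bounds).** *Assume randomized ETH. There are constants $c_*,C>0$ with the following property. For every $C_0$ there is $k_0$ such that, in any regime with $k\ge k_0$, neither class below can be solved in time $2^{c_*\kappa}d^{C_0}$. Both consist of Gaussian models satisfying Assumptions 1 and 2 with $\lambda=1/8$.*

*(a) Two environments, $\|\Sigma^e\|\le\Lambda$ with $\Lambda\ge2$, signal $\tau$, and $h\ge(\tau/\kappa)^C$. Here $\kappa=k\log_2(\Lambda/\tau)$.*

*(b) $E\ge2$ environments, $r$ factors above $1$, signal $1$, and $h\ge p^{-C}$. Here $p=k+rE$ and $\kappa=p\log_2p$.*

*Under randomized Gap-ETH, moreover:*

*(c) For fixed $\Lambda$ and $\tau$, part (a) holds with $h$ bounded below by a constant.*

Up to polynomial factors, the complexity of the two classes is therefore

$$(\Lambda/\tau)^{\Theta(k)}\qquad\text{and}\qquad(k+rE)^{\Theta(k+rE)}.$$

Hard instances can be padded with independent noise features. So for constant $\lambda,\Lambda,\tau,h$, Theorem 1 gives polynomial time when $k=O(\log d)$, and part (c) excludes it when $k=\omega(\log d)$. This covers IHT at any sparsity level.

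**Remark 4.** For $r=1$ and $E\ge k$, the instances in (b) have the form (2) with independent noise coordinates, except that $\zeta_s$ and the law of $x_{S^*}$ vary with the environment. For them the bound reads $d^{\Omega(k)}$. This small extension of Du and Banerjee's model is thus fixed-parameter tractable with few environments. It requires essentially exhaustive search when identification is spread over many. We claim no hardness for their model with fixed $\zeta_s$. □

### 4.2 PROOF SKETCHES

For Theorem 1, suppose the current set $T$ lies in $S^*$ and misses $i$ of its elements. The gradient of the risk has squared norm $O(\Lambda)$. The missing coordinates contribute at least $c\lambda^2\tau i/k$ of it. Sampling a coordinate by its squared gradient therefore stays in $S^*$ with probability at least $i/(Kk)$. The product of these probabilities is $k!/(Kk)^k\ge(3K)^{-k}$. Hard thresholding stops the sampling noise in the other coordinates from accumulating.

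For Theorem 2, we split each empirical covariance into a part of rank $2r$ and a remainder whose large entries form a graph of bounded degree. After fixing $4rE$ dual variables, the objective depends only on sums over the connected components of the support. Random separation then reduces the problem to a knapsack.

For Theorem 3, we divide the variables of a Boolean linear system into $k$ groups. Each assignment to a group becomes a feature. The environments differ so that the only nonempty invariant set is the one encoding the solution.

Complete proofs are in the appendices.

### 4.3 EFFICIENT ALGORITHMS

The operator $\mathrm{proj}_s$ keeps the $s$ entries of largest magnitude and sets the rest to zero.

**Algorithm 1: Randomized forward selection**

1. Perform $M$ independent runs. Start each at $T=\emptyset$ and repeat the following $k$ times.
   - Compute $\hat g=\hat{\mathbb E}^0[x(y-x^\top\hat\beta^0_T)]$ and $w=\mathrm{proj}_{Kk}(\hat g)$.
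   - If $w=0$, end the run. Otherwise draw $j$ with probability $w_j^2/\|w\|^2$ and add it to $T$.
2. Among all visited sets, let $\hat S$ minimize $\hat{\mathcal L}$. Return $\hat\beta=\hat\beta^0_{\hat S}$.

**Algorithm 2: Factor removal and random separation** (parameters in Appendix C)

1. Decompose each $\hat\Sigma^e$ by Lemma 3. Form the graph $H$ of large residual entries.
2. Repeat $\Pi^{O(k)}\log(2/\delta)$ times: delete random vertices of $H$. For each $t$ in a grid, minimize the surrogate $U_t$ of (7) over unions of surviving components.
3. Return the set found with the smallest $\hat{\mathcal L}$.

## 5 CONCLUSIONS

The search in sparse IRM is governed by the scale of the features and by their number of strong factors. When either is controlled, the dimension contributes only a polynomial factor to the running time. Our bounds match up to constants in the exponent. We have not optimized these constants or evaluated the algorithms experimentally. It remains open whether the factor case admits time $2^{O(k+rE)}\mathrm{poly}(d)$ when the heterogeneity is constant.

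## A STATISTICAL LEMMAS

Put $\theta=C\sqrt{k\log(dE/\delta)/n}$. The sample sizes in Theorems 1 and 2 ensure $\theta\le1/2$.

**Lemma 1.** *With probability at least $1-\delta/3$, for all $e\in\{0,\dots,E\}$, all $|U|\le2k$, and all $z,z'\in\mathrm{span}(y,x_U)$,*

$$|\hat{\mathbb E}^ezz'-\mathbb E^ezz'|\le\theta\sqrt{\mathbb E^ez^2\;\mathbb E^ez'^2}.\tag{4}$$

*Proof.* For an isotropic sub-Gaussian vector in dimension $q$, the empirical second-moment matrix is within $C\sqrt{(q+t)/n}$ of the identity with probability $1-2\exp(-t)$, provided $q+t\le n$ (Vershynin, 2018, Sections 4.6–4.7). Apply this to an orthonormal basis of each span, and take a union bound over $U$ and $e\ge1$. Averaging and Cauchy–Schwarz give the case $e=0$. □

We work on this event in Appendices A–C. It implies $\hat\Sigma^e_{UU}\succeq(\lambda/2)I$. For $|S|\le k$ it also gives $\mathcal R^0(\hat\beta^0_S)\le2\hat{\mathcal R}^0(\hat\beta_S^0)\le2\hat{\mathbb E}^0y^2\le3$.

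**Lemma 2.** *Let Assumption 2 hold and $\rho\ge24/(\lambda h)$. If $|S|\le k$ and $\hat{\mathcal L}(S)\le\hat{\mathcal L}(S^*)+\xi$, then*

$$\|\hat\beta^0_S-\beta^*\|^2\le(48\rho\theta^2+4\xi)/\lambda.$$

*Proof.* As in Fan et al. (2024), we let the penalty absorb the bias. For $v\in\mathrm{Sp}(S)$,

$$\mathcal R^e(v)-\mathcal R^e(S)=\max_{z\in\mathrm{span}(x_S)}\frac{(\mathbb E^e[z(y-v^\top x)])^2}{\mathbb E^ez^2},$$

and the same identity holds with hats. By (4),

$$\mathcal R^e(v)-\mathcal R^e(S)\le3[\hat{\mathcal R}^e(v)-\hat{\mathcal R}^e(S)]+2\theta^2\mathcal R^e(v).$$

Averaging over $e$ at $v=\hat\beta^0_S$ gives $\mathcal J(S)\le3\hat{\mathcal J}(S)+6\theta^2$. For $S=S^*$ and $v=\beta^*$, the population numerator vanishes. So (4) gives $\hat{\mathcal J}(S^*)\le2\theta^2$, and

$$\hat{\mathcal L}(S^*)\le\hat{\mathcal R}^0(\beta^*)+2\rho\theta^2 .$$

Let $u=\hat\beta^0_S-\beta^*$ and $X=\|u\|_{\Sigma^0}\ge\sqrt\lambda\|u\|$. Since $b_{S^*}=0$, we have $|b^\top u|\le\|b_S\|X/\sqrt\lambda$. Hence

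$$
\begin{aligned}
\hat{\mathcal R}^0(S)-\hat{\mathcal R}^0(\beta^*)&=\hat{\mathbb E}^0(u^\top x)^2-2\hat{\mathbb E}^0[\epsilon\,u^\top x]\\
&\ge\tfrac12X^2-2X\big(\|b_S\|/\sqrt\lambda+\theta\big)\\
&\ge\tfrac14X^2-8\|b_S\|^2/\lambda-8\theta^2 .
\end{aligned}
$$

Also $\rho\hat{\mathcal J}(S)\ge\rho\mathcal J(S)/3-2\rho\theta^2\ge8\|b_S\|^2/\lambda-2\rho\theta^2$. Combining these bounds gives $X^2/4\le8\theta^2+4\rho\theta^2+\xi$. □

## B PROOF OF THEOREM 1

The sample size ensures $K\mu\theta^2\le\Lambda$. Fix $T\subseteq S^*$, put $D=S^*\setminus T$, and let $\hat g,w$ be the vectors computed at $T$. Call $T$ *finished* if

$$\|\hat g_D\|^2\le\frac{24\Lambda|D|}{Kk}.$$

The set $S^*$ is finished. By the choice of $K$, every finished set has $\|\hat g_D\|^2\le\lambda^2\tau|D|/(32k)$.

**The thresholded gradient is short.** Let $z=y-x^\top\hat\beta^0_T$ and $g=\mathbb E^0[xz]$, with the coefficients held fixed. Then $\mathbb E^0z^2\le3$, so $\|g\|^2\le3\Lambda$. For $|U|\le k$, apply (4) to $z$ and $v^\top x$, over unit vectors $v\in\mathrm{Sp}(U)$. This gives $\|(\hat g-g)_U\|^2\le3\mu\theta^2$. The support of $w$ is covered by $K$ such sets, so

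$$\|w\|^2\le\big(\sqrt{3\Lambda}+\sqrt{3K\mu\theta^2}\big)^2\le12\Lambda .$$

**Some run reaches a finished set.** Suppose $T$ is not finished, so that $w\ne0$. Every entry removed by the projection has square at most $\|w\|^2/(Kk)$. The next index therefore lies in $D$ with probability

$$\frac{\|w_D\|^2}{\|w\|^2}\ge\frac{\|\hat g_D\|^2}{12\Lambda}-\frac{|D|}{Kk}\ge\frac{|D|}{Kk}.$$

By induction on $|D|$, a run visits a finished subset of $S^*$ with probability at least

$$\prod_{i=1}^{|S^*|}\frac{i}{Kk}\ge\frac{k!}{(Kk)^k}\ge(3K)^{-k}.$$

All $M$ runs fail with probability at most $\delta/3$.

**A finished set is good enough.** Let $u=\hat\beta^0_{S^*}-\hat\beta^0_T$. The normal equations give $\hat g_T=0$ and $\hat g_{S^*}=\hat\Sigma^0_{S^*S^*}u_{S^*}$. Thus

$$\|\hat g_D\|\ge\frac\lambda2\|u\|,\qquad\hat{\mathcal R}^0(T)-\hat{\mathcal R}^0(S^*)=u^\top\hat\Sigma^0u\le\frac2\lambda\|\hat g_D\|^2.\tag{5}$$

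We also have $\hat{\mathcal R}^e(T)\ge\hat{\mathcal R}^e(S^*)$ for every $e$. So a finished $T$ satisfies $\hat{\mathcal L}(T)\le\hat{\mathcal L}(S^*)+(1+\rho)\lambda\tau/16$. The same bound holds for $\hat S$, and Lemma 2 gives (3).

**With signal $\tau$, only $S^*$ is finished.** Condition on the samples of $x_{S^*}$, and suppose $\hat\Sigma^0_{S^*S^*}\succeq(\lambda/2)I$. Each coordinate of $\hat\beta^0_{S^*}-\beta^*$ is a linear combination of independent centered noises, with squared coefficients summing to at most $2/(\lambda nE)$. Since $n\ge Ck\log(d/\delta)/(\lambda\tau)$, all these coordinates have magnitude at most $\frac12\sqrt{\tau/k}$, except with probability $\delta/3$.

On this event $\|u\|^2\ge\tau|D|/(4k)$, and (5) gives $\|\hat g_D\|^2\ge\lambda^2\tau|D|/(16k)$. So $T$ is finished only if $D=\emptyset$. Hence $S^*$ is visited, and Lemma 2 applies with $\xi=0$.

Each of the at most $Mk$ steps computes one gradient and $E+1$ regressions, at cost $O(nE(d+k^2))$. □

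## C PROOF OF THEOREM 2

Set $\omega=c\lambda\xi/\rho$ with $c$ small, $\eta=\omega/k$, and $D=\lceil64r^2B/\eta^4\rceil$. The sample size gives $\theta\le1/D$ and $\rho\theta^2\le\xi$. In particular, every entry of $\hat\Sigma^e-\Sigma^e$ has magnitude at most $1/D$.

This error can still be large in spectral norm when $n\ll d$. We therefore extract the factors without estimating eigenvectors.

**Lemma 3.** *For each $e\ge1$, one can compute in polynomial time a decomposition $\hat\Sigma^e=F^eF^{e\top}+W^e$ such that $F^e$ has $2r$ columns, $W^e\succeq0$, and every row of $W^e$ has fewer than $D$ entries of magnitude above $\eta$.*

*Proof.* Drop the index $e$. Write $\hat\Sigma$ as the Gram matrix of the rescaled data columns $a_1,\dots,a_d$, so that $\|a_j\|^2\le2$. Maintain a subspace $\mathcal V$, initially zero. Let $W$ be the Gram matrix of the projections of the $a_j$ onto $\mathcal V^\perp$.

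Suppose row $j$ of $W$ has $D$ entries of magnitude above $\eta$. Let $v_i=\mathrm{sign}(W_{ji})/D$ at those $D$ positions, and $v_i=0$ elsewhere. The projection of $\sum_iv_ia_i$ onto $\mathcal V^\perp$ has inner product greater than $\eta$ with $a_j$. Its squared norm therefore exceeds $\eta^2/2$. Add $\sum_iv_ia_i$ to $\mathcal V$ and repeat.

Suppose this happens $2r$ times, and let $V$ have the vectors $v$ as its columns. By Gram–Schmidt,

$$\det(V^\top\hat\Sigma V)>(\eta^2/2)^{2r}.$$

We now bound the determinant from above. The matrix has trace at most $4r$. Since $\|V\|^2\le2r/D$, at most $r$ eigenvalues of $V^\top\Sigma V$ exceed $2rB/D$. The columns of $V$ have unit $L_1$ norm, so $\|V^\top(\hat\Sigma-\Sigma)V\|\le2r/D$. By Weyl's inequality,

$$\det(V^\top\hat\Sigma V)\le(4r)^r(4rB/D)^r\le(\eta^2/2)^{2r},$$

a contradiction. So the process stops with $\dim\mathcal V<2r$. The rows of $F$ are the coordinates of the projections onto $\mathcal V$ in an orthonormal basis, padded with zeros. □

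**Block structure.** Let $W^0$ be the average of the $W^e$, and let $F^0=E^{-1/2}[F^1\cdots F^E]$. Then the decomposition also holds for $e=0$. Join $i\ne j$ in $H$ if $|W^e_{ij}|>\eta$ for some $e\ge1$. The maximum degree of $H$ is at most $ED$.

For $|S|\le k$, form $\tilde W^e_S$ from $W^e_{SS}$ by deleting the entries between different components of $H[S]$ and adding $\omega I$. Then $\tilde W^e_S\succeq\omega I$. The deleted entries form a matrix of norm at most $k\eta=\omega$, so

$$\hat\Sigma^e_{SS}\preceq\tilde W^e_S+F^e_SF_S^{e\top}\preceq(1+4\omega/\lambda)\hat\Sigma^e_{SS},$$

where $F^e_S$ consists of the rows in $S$. With $u^e=\hat{\mathbb E}^e[xy]$, define

$$\tilde{\mathcal R}^e(S)=\hat{\mathbb E}^ey^2-u_S^{e\top}(\tilde W^e_S+F^e_SF_S^{e\top})^{-1}u^e_S .$$

Then $0\le\tilde{\mathcal R}^e(S)-\hat{\mathcal R}^e(S)\le8\omega/\lambda$. So the objective $\tilde{\mathcal L}$ built from these risks is within $C\rho\omega/\lambda$ of $\hat{\mathcal L}$.

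**Decoupling the components.** Suppressing $e$, define

$$
\begin{aligned}
f_S(t)&=\hat{\mathbb E}y^2-\|t\|^2-(u_S-F_St)^\top\tilde W_S^{-1}(u_S-F_St),\\
g_S(t)&=t-F_S^\top\tilde W_S^{-1}(u_S-F_St).
\end{aligned}
$$

Let $G=I+F_S^\top\tilde W_S^{-1}F_S$, so that $I\preceq G\preceq(3k/\omega)I$. Completing the square and using the Woodbury identity gives a point $t_S$ with

$$f_S(t)=\tilde{\mathcal R}(S)-(t-t_S)^\top G(t-t_S),\qquad g_S(t)=G(t-t_S).$$

Since $f_S(t_S)\ge0$, we have $\|t_S\|^2\le2$. Since $G\preceq G^2$,

$$f_S(t)\le\tilde{\mathcal R}(S)\le f_S(t)+\|g_S(t)\|^2.\tag{6}$$

The two sides differ by at most $\omega$ when $\|t-t_S\|\le\omega^2/(3k)$.

For $t=(t^0,\dots,t^E)\in[-2,2]^{4rE}$, set

$$U_t(S)=(1+\rho)\big(f^0_S(t^0)+\|g^0_S(t^0)\|^2\big)-\frac\rho E\sum_{e\ge1}f^e_S(t^e).\tag{7}$$

By (6), $U_t(S)\ge\tilde{\mathcal L}(S)$ for all $t$ and $S$. Let $S^\circ$ minimize $\hat{\mathcal L}$. A fixed grid of $\Pi^{O(rE)}$ points contains some $t$ with $U_t(S^\circ)\le\tilde{\mathcal L}(S^\circ)+3\rho\omega$.

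**Random separation.** Keep each vertex of $H$ independently with probability $1/(ED+1)$. With probability at least $(3(ED+1))^{-k}$, every vertex of $S^\circ$ is kept and all of its at most $kED$ outside neighbors are deleted. Then $S^\circ$ is a union of components of the surviving graph. After $\Pi^{O(k)}\log(2/\delta)$ repetitions, this has occurred except with probability $\delta/2$.

**Knapsack.** Let $S$ be a union of surviving components, with $|S|\le k$. These are exactly the components of $H[S]$, and each $\tilde W^e_S$ is block diagonal over them. Hence

$$U_t(S)=\mathrm{const}(t)+\sum_{P\subseteq S}a_t(P)+(1+\rho)\Big\|t^0-\sum_{P\subseteq S}v_t(P)\Big\|^2,$$

where $P$ ranges over components. The scalar $a_t(P)$ and the vector

$$v_t(P)=F_P^{0\top}(\tilde W^0_P)^{-1}(u^0_P-F^0_Pt^0)\in\mathbb R^{2rE}$$

depend only on $t$ and $P$, and $\|v_t(P)\|\le\Pi^{O(1)}$.

Round each $v_t(P)$ to a lattice of mesh $\Pi^{-O(1)}$, fine enough to change $U_t$ by at most $\omega$. Process the components of size at most $k$ one at a time. For each total size at most $k$ and each sum of rounded vectors, store a union minimizing $\sum a_t(P)$. There are $\Pi^{O(rE)}$ states, so this minimizes the rounded objective in time $\Pi^{O(rE)}d$.

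For the right repetition and grid point, the resulting set $S$ satisfies

$$\tilde{\mathcal L}(S)\le U_t(S)\le U_t(S^\circ)+2\omega\le\tilde{\mathcal L}(S^\circ)+5\rho\omega .$$

Thus $\hat{\mathcal L}(S)\le\hat{\mathcal L}(S^\circ)+C\rho\omega/\lambda\le\hat{\mathcal L}(S^\circ)+\xi$. Lemma 2 gives the estimation bound. □

## D PROOF OF THEOREM 3

Both hypotheses concern randomized algorithms for 3-CNF formulas on $\nu$ variables.

- **ETH.** For some $\delta_1>0$, satisfiability cannot be decided in time $O(2^{\delta_1\nu})$. By Calabro et al. (2008) and sparsification (Impagliazzo et al., 2001), the same then holds, with another constant, for formulas with at most one solution and boundedly many occurrences of each variable.
- **Gap-ETH** (Dinur, 2016; Manurangsi and Raghavendra, 2017), in its standard bounded-occurrence form. For some $\delta_1,\varepsilon_0>0$, time $O(2^{\delta_1\nu})$ does not suffice to distinguish satisfiable formulas from those in which every assignment violates more than $\varepsilon_0\nu$ clauses.

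### D.1 Hard linear systems

For $a\in(0,1]$, call a system $Az=w$ over $z\in\{0,1\}^m$ *$a$-stable* if $\|A\|\le1$ and it has a solution $z^*$ with

$$\|Az-w\|^2\ge a\|z-z^*\|^2\quad\text{for all }z\in\{0,1\}^m.$$

**Lemma 4.** *For some $\delta_0>0$, no randomized algorithm finds $z^*$ in time $O(2^{\delta_0m})$ for the following systems.*

*(i) Under ETH: integer systems with $O(m)$ equations, bounded row and column $L_1$ norms, and exactly one Boolean solution. After division by a constant, these are $\Omega(1/m)$-stable.*

*(ii) Under Gap-ETH: $\Omega(1)$-stable systems with $O(1)$ nonzeros in each row and column, apart from one row whose entries are $O(m^{-1/2})$.*

*Proof.* (i) Replace each clause by an equation stating that its literals sum to $1+u_0+2u_1$, with new bits $u_0,u_1$. Solutions correspond bijectively. Every other Boolean point has a nonzero integer residual.

(ii) Take a satisfiable formula, and let $f(z)$ count its violated clauses. Fix a small $\sigma>0$. Constants below may depend on $\sigma$, and $|\cdot|$ denotes Hamming weight.

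*Choosing a level.* Put $L=\lceil1/\sigma\rceil$ and $Z_i=\{z:f(z)\le i\varepsilon_0\nu/L\}$. Since $1\le|Z_0|\le|Z_L|\le2^\nu$, some $i<L$ has $|Z_{i+1}|\le2^{\sigma\nu}|Z_i|$. Guess $q=\lceil\log_2|Z_{i+1}|+4\sigma\nu\rceil$, which is at most $2\nu$.

*Parity checks.* Lossless expanders (Capalbo et al., 2002) give a constant $\gamma>0$ and a matrix $P$ over $\mathbb F_2$ with at most $\sigma\nu$ rows and bounded row and column weights, such that $|Pv|\ge\gamma|v|$ whenever $|v|\le\gamma\nu$.

Draw $H\in\mathbb F_2^{q\times\nu}$ with independent Bernoulli$(C_1/\nu)$ entries. If $|v|>\gamma\nu$, the bits of $Hv$ are independent with bias at most $\exp(-2C_1\gamma)$. For large $C_1$, each value of $Hv$ therefore has probability at most $2^{-q+\sigma\nu}$. For a small constant $\gamma'$, it follows that

$$\Pr(|Hv|\le\gamma'\nu)\le2^{-q+2\sigma\nu}.$$

For large $C_2$, Markov's and Harris's inequalities show that all row and column weights of $H$ are at most $C_2$ with probability at least $(1-2C_1/C_2)^{3\nu}\ge2^{-\sigma\nu}$.

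*Isolation.* Call $H$ *good for* $z\in Z_i$ if these weight bounds hold and $|H(z'-z)|>\gamma'\nu$ for every $z'\in Z_{i+1}$ with $|z'-z|>\gamma\nu$. By a union bound, this has probability at least $2^{-\sigma\nu}-2^{-2\sigma\nu}$.

Draw uniform vectors $s,s'$. For $z\in Z_i$, consider the event that $H$ is good for $z$, $Hz=s$, and $Pz=s'$. These events are disjoint, because $H$ separates distant points and $P$ separates close ones. For large $\nu$, one of them occurs with probability at least

$$|Z_i|\,2^{-q-2\sigma\nu-1}\ge2^{-7\sigma\nu-2}.$$

Let $z^*$ be the corresponding point, and guess $t=f(z^*)$. Then every $z$ satisfies

$$|Pz-s'|+|Hz-s|+(f(z)-t)^2/\nu\ge c\,|z-z^*|.\tag{8}$$

The first term suffices when $|z-z^*|\le\gamma\nu$. The second suffices for the other points of $Z_{i+1}$. The third suffices outside $Z_{i+1}$, where $f(z)-t>\varepsilon_0\nu/L$.

*Linearization.* Write each parity check as an integer equation, with $O(1)$ new bits for the multiple of two. For each clause, require that its literal sum plus $3$ equal $u_0+2u_1+4u_2$, with three new bits. This forces $u_2$ to indicate that the clause is satisfied. Finally, add the equation

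$$\Big(\sum_{\text{clauses}}(1-u_2)-t\Big)\Big/\lceil\sqrt\nu\rceil=0.$$

The system has $m=\Theta(\nu)$ variables, bounded norm, the required sparsity pattern, and a solution extending $z^*$.

At any Boolean point, let $V=O(\nu)$ count the violated local equations, and let $G$ be the residual of the last equation. Then $|f(z)-t|\le V+\lceil\sqrt\nu\rceil|G|$. So (8) gives $|z-z^*|=O(V+G^2)$. A new bit can differ from its value in the solution only if its local equation is violated or contains a changed original variable. The total distance to the solution is therefore $O(V+G^2)$. After scaling, the system is $\Omega(1)$-stable.

The construction and its guesses succeed with probability at least $2^{-8\sigma\nu}$, and $f(z^*)\le\varepsilon_0\nu$. Repeat it, run a $2^{\delta_0m}$-time solver with a time limit, and check each output. This refutes Gap-ETH if first $\sigma$ and then $\delta_0$ are small enough. □

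We pad each system to $k\ell$ variables using equations $z_i=0$, and split the variables into $k$ groups of size $\ell$. The features are the pairs $(g,u)\in[k]\times\{0,1\}^\ell$. Thus $d=kN$ with $N=2^\ell$. The set $S^*$ consists of the $k$ blocks of $z^*$.

### D.2 Gaussian environments

Let $\zeta=\sqrt{\tau/k}\,\mathbf 1$. For a symmetric matrix $\Gamma\succeq-I/2$, consider the environment

$$y\sim\mathcal N(0,1),\qquad x=y\zeta+\mathcal N(0,I+\Gamma),$$

whose covariance is $\Sigma^\Gamma=\zeta\zeta^\top+I+\Gamma$. The first environment always has $\Gamma=0$. Its regression vector on $S$ is $\beta^1_S=\zeta_S/(1+\tau|S|/k)$. The normal equations give

$$\Sigma^\Gamma_{SS}(\beta^1_S-\beta^\Gamma_S)=\Gamma_{SS}\beta^1_S .$$

So the two regressions agree exactly when $\Gamma_{SS}\mathbf 1_S=0$. All covariances are at least $I/2$, so for nonempty $|S|\le k$, equation (1) gives

$$\mathcal J(S)\ge\frac{\|\beta^1_S-\beta^\Gamma_S\|^2}{4E}\ge\frac{\tau\|\Gamma_{SS}\mathbf 1_S\|^2}{16kE\,\|\Sigma^\Gamma_{SS}\|^2}.\tag{9}$$

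If $S^*$ is invariant, then $\beta^*=\zeta_{S^*}/(1+\tau)$. The residual is Gaussian and independent of $x_{S^*}$. It even has the same variance in all environments.

At the end of each construction we replace $x$ by $x/2$. This gives $\mathbb E^ex_j^2\le1$, $\lambda=1/8$ and signal $\tau$. It preserves $\mathcal J$ and decreases $\|b_S\|$.

### D.3 The instances for (a) and (c)

Let $\ell=\lfloor\log_2(\Lambda/\tau)\rfloor$, and take an $a$-stable system. Find $\bar z\in[0,1]^{k\ell}$ with $A\bar z=w$ by linear programming. We use three matrices.

- Column $(g,u)$ of $\Psi$ equals $(u-\bar z_g)/\sqrt\ell$ in block $g$, and zero elsewhere. Its norm is at most one.
- $G$ is the $k\times d$ group incidence matrix.
- $L$ is a scaled Laplacian of a bounded-degree expander on $[k]$. Thus $0\preceq L\preceq I$, $L\mathbf 1=0$, and $v^\top Lv\ge c\sum_g(v_g-\bar v)^2$, where $\bar v$ is the mean of $v$.

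The second environment uses $\Gamma=(\tau/2)\Delta$, where

$$\Delta=\Psi^\top A^\top A\Psi+G^\top(L+I)G-I.$$

We have $-I\preceq\Delta\preceq3NI$ and $\Delta_{jj}\le2$. After halving $x$, $\|\Sigma^e\|\le(1+\frac52\tau N)/4\le\Lambda$.

Since $A\Psi\mathbf 1_{S^*}=0$, we get $\Delta\mathbf 1_{S^*}=\mathbf 1-\mathbf 1_{S^*}$. So $S^*$ is invariant. In either environment,

$$\mathbb E^e[x\epsilon]=\zeta-\Sigma^\Gamma\beta^*=\frac{\sqrt{\tau/k}}{1+\tau}\,(\mathbf 1-\mathbf 1_{S^*}-\Gamma\mathbf 1_{S^*}).$$

Hence $\|b_S\|^2\le|S\setminus S^*|/k$.

**Lemma 5.** *Every $S\subseteq[d]$ satisfies*

$$Q:=\mathbf 1_S^\top\Delta\mathbf 1_S\ge c\,(a/\ell)\min(|S|,|S\triangle S^*|).$$

*Proof.* Let $v=G\mathbf 1_S$ count the selected features in each group. Then

$$Q=\|A\Psi\mathbf 1_S\|^2+v^\top Lv+\sum_gv_g(v_g-1),$$

and all three terms are nonnegative. If $|S|\le k/2$, then $\sum_g(v_g-\bar v)^2\ge|S|-|S|^2/k\ge|S|/2$, which suffices.

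Otherwise $\bar v>1/2$, so each empty group contributes at least $1/4$ to that sum. Nonempty groups satisfy $(v_g-1)^2\le v_g(v_g-1)$. Hence $X:=\sum_g(v_g-1)^2\le CQ$.

Add or remove $|v_g-1|$ features in each group to obtain a set $S'$ with one feature per group. It encodes some Boolean vector $z$. We have $|S\triangle S'|\le X$. Different blocks are orthogonal, so $\|\Psi(\mathbf 1_S-\mathbf 1_{S'})\|^2\le X$. Stability now gives

$$\frac a{2\ell}|S'\triangle S^*|\le\frac{\|Az-w\|^2}{\ell}=\|A\Psi\mathbf 1_{S'}\|^2\le2Q+2X.$$

Therefore $|S\triangle S^*|\le C(\ell/a)Q$. □

In particular, $S^*$ is the only nonempty invariant set of any size.

**Heterogeneity in (a).** Use Lemma 4(i), so that $a\ge c/\kappa$. For nonempty $|S|\le k$,

$$\|\Delta_{SS}\mathbf 1_S\|^2\ge Q^2/|S|\ge c(a/\ell)^2|S\setminus S^*|/k,$$

and $\|\Sigma^\Gamma_{SS}\|\le3k$. By (9), we may take $h=c\tau^3a^2/(\ell^2k^3)\ge(\tau/\kappa)^C$.

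**Heterogeneity in (c).** Use Lemma 4(ii). Now $a$, $\ell$ and $\tau$ are constants, and $\|\Sigma^\Gamma\|=O(1)$. By (9), it suffices to show $\|\Delta_{SS}\mathbf 1_S\|^2\ge c|S\setminus S^*|$ for $|S|\le k$. Let $D=S\triangle S^*$, and let $c'$ be a small constant.

If $|D|>c'k$, Lemma 5 gives $Q\ge c|S|$. So $Q^2/|S|\ge c|S|$, as required.

Suppose $|D|\le c'k$. Write $\Delta=\Delta'+\phi\phi^\top$, where $\phi$ comes from the dense row of $A$. The symmetric matrix $\Delta'$ has $O(1)$ nonzeros per row. The entries of $\phi$ are $O(k^{-1/2})$, and $\phi^\top\mathbf 1_{S^*}=0$.

Let $U$ contain the elements of $S$ that lie in $D$ or are adjacent to $D$ through a nonzero entry of $\Delta'$. Then $|U|=O(|D|)$, and $\Delta'\mathbf 1_S$ vanishes on $S\setminus U$. Both $S$ and $S\setminus U$ differ from $S^*$ in $O(|D|)$ elements. Thus

$$\mathbf 1_U^\top\Delta\mathbf 1_S=Q-(\phi^\top\mathbf 1_{S\setminus U})(\phi^\top\mathbf 1_S)\ge c|D|-C|D|^2/k\ge c|D|/2 .$$

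Cauchy–Schwarz on $U$ gives $\|\Delta_{SS}\mathbf 1_S\|^2\ge c|D|$, as required.

### D.4 The instances for (b)

Take $\tau=1$ and a system from Lemma 4(i).

**Case $rE<k$.** Use the matrix $\Delta$ of Section D.3 with $\ell=\lfloor\log_2k\rfloor$, and set $\Gamma=\Delta/(6N)$. All further environments copy the first. Since $\|\Gamma\|\le1/2$, each covariance has at most one eigenvalue above $3/2$ before halving $x$. Lemma 5 and (9) give $h\ge p^{-C}$. Also $k\ell=\Theta(p\log p)$.

**Case $rE\ge k$.** Let $\ell=\lceil\kappa/k\rceil$ and $q=\max(r-1,1)(E-1)$, so that $q\ge p/8$. We compress the integer system to $q$ rows using the following fact. For integers $u_i$ with $|u_i|<K$, the sum $\sum_iK^iu_i$ vanishes only if every $u_i$ does.

The system has $O(p\log p)$ equations with bounded residuals. Merging $O(\log p)$ at a time gives $q$ equations $A'z=w'$ with the same Boolean solution and coefficients of size $p^{O(1)}$.

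Form a matrix whose column $(g,u)$ is $kA'_gu-w'$, where $A'_g$ is block $g$ of $A'$. Append $k-1$ rows stating that all groups contain equally many selected features. For nonempty $|S|\le k$, this matrix annihilates $\mathbf 1_S$ exactly when $S=S^*$.

The residuals on such sets are $p^{O(1)}$, and there are at most $9q$ rows. Merging nine rows at a time gives an integer matrix $M$ with the same property. It has $q$ rows, and its entries are bounded by some $P=p^{O(1)}$.

*If $r\ge2$,* split $M$ into blocks $M^2,\dots,M^E$ of $r-1$ rows each. Set $\Gamma^e=M^{e\top}M^e/(rP^2)$. Then $\Sigma^e-I$ has rank at most $r$, and $S^*$ is invariant. Every other nonempty $|S|\le k$ has $\mathbf 1_S^\top\Gamma^e\mathbf 1_S\ge1/(rP^2)$ for some $e$. By (9), $\mathcal J(S)\ge p^{-C}$.

*If $r=1$,* let $M^2,\dots,M^E$ be the rows of $M$, and let $M^1=0$. Put $s^e_j=1+M^e_j/(2P)\in[\frac12,\frac32]$. With independent standard Gaussian $y$ and $\epsilon_j$, define

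$$x_j=\frac{s^e_j}{\sqrt k}\,y+\sqrt{s^e_j}\,\epsilon_j .$$

The covariance is $\mathrm{diag}(s^e)$ plus a rank-one matrix. The normal equations give

$$\beta^e_S=\frac{\mathbf 1_S}{\sqrt k\,\big(1+|S|/k+M^e\mathbf 1_S/(2Pk)\big)}.$$

So $S^*$ is invariant. For every other nonempty $|S|\le k$, some $\beta^e_S$ differs from $\beta^1_S$ by at least $p^{-C}$. The first inequality in (9) again gives $\mathcal J(S)\ge p^{-C}$.

In both subcases $\|b_S\|^2\le k$ after normalization, so $h\ge p^{-C}$.

### D.5 Decoding

Given a system with $m$ variables, take the first term of the regime with $k\ell\ge m$. In every construction $k\ell=\Theta(\kappa)$, so both quantities are $O(m)$. The instance is built in time $\mathrm{poly}(m,d)$, where $d\le k\,2^{O(m/k)}$.

Suppose an algorithm returns $\hat\beta$ with $\|\hat\beta-\beta^*\|\le c_*\|\beta^*\|$. In each group, choose the feature with the largest coefficient. The $k$ nonzero entries of $\beta^*$ are equal and positive. So each wrong group contributes at least $\|\beta^*\|^2/(2k)$ to the squared error, and at most $2c_*^2k$ groups are wrong.

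The chosen assignment is therefore within Hamming distance $2c_*^2k\ell$ of $z^*$. Searching this ball finds $z^*$ in time $2^{O(\mathsf H(2c_*^2)m)}\mathrm{poly}(m)$, where $\mathsf H$ is the binary entropy.

If the algorithm runs in time $2^{c_*\kappa}d^{C_0}$, the total time is $O(2^{\delta_0m})$ once $c_*$ is small and $k\ge k_0(C_0)$. This contradicts Lemma 4. □
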